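\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Why Do Generative Models Survive Data Contamination?\\
A Short Proof of the Convergence Rate under Contaminated Recursive Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are now trained on corpora that contain the output of earlier models. Wang, Niu and Li showed that if a fraction $\alpha$ of each new batch is real and the learner fits its corpus at polynomial rate $p$, then the error after $t$ rounds is $O(t^{-\min\{p,\alpha\}})$, with a factor $\log t$ when $p=\alpha$. We give a proof consisting of a one-step inequality and a telescoping sum. It has the same two inputs as the original argument and needs none of its products, Gamma functions or Gautschi--Stirling estimates. The bound holds on every sample path, so it gives the rates in probability whenever the learner's guarantee holds in mean, or with high probability for all rounds at once. We show that a separate $O_p$ bound for each round is not enough. One additional term gives the theorem for biased real data.
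\end{abstract}

\section{Introduction}

Text and images produced by one generation of models become training data for the next. Training on synthetic data alone can lead to collapse \citep{shumailov}, but in practice old data are kept and new real data keep arriving. \citet{wnl} model this situation as contaminated recursive training (CRT). Their main result, Theorem~3.4, bounds the error of the $t$-th generator by a power of $t$. The exponent is the smaller of the learner's own rate $p$ and the real-data fraction $\alpha$.

Their proof controls each generator through the errors of all its predecessors, and the exponent $\alpha$ emerges from a ratio of four Gamma functions. It is natural to ask: \textit{is there a direct reason why a proportion of data becomes an exponent of convergence?}

We obtain one by following the corpus instead of the generators. Let $e_t$ be the distance from the corpus distribution to the target, and let $\eps_t$ be the distance from the generator to the corpus distribution. A synthetic batch is no farther from the target than the corpus it imitates, up to the fitting error. A real batch enlarges the corpus and adds no error. Together these facts give
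\[
(t+\alpha)\,e_t\le t\,e_{t-1}+(1-\alpha)\,\eps_{t-1}.
\]
After multiplication by $t^{\alpha-1}$ this inequality telescopes, and the theorem follows for every $p>0$, every real-data fraction and every convex metric.

Two points in the original statement need interpretation. First, the learner's rate is stated for i.i.d.\ samples, but the original proof applies it to the accumulated corpus. We use it in the same way. Second, the theorem ends with an in-probability clause that is not defined precisely. We prove that clause in two forms, and we show that it is false if only a separate $O_p$ bound is assumed for each round.

Section~\ref{sec:prev} discusses earlier work. Sections~\ref{sec:crt} and~\ref{sec:bcrt} state the results for unbiased and biased data. Section~\ref{sec:ex} gives examples that settle the two points above; the main proof does not depend on them. The proofs are in the Appendix.

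\section{Previous Work}\label{sec:prev}

Three lines of work bear on this paper: general bounds for recursive training, calculations for particular estimators, and recursive inequalities from stochastic approximation.

The model, the rates, and the splitting of the error into $e_t+\eps_t$ are taken from \citet{wnl}, whose proof is the only one we know of for a general learner and metric. \citet{fu} had earlier used the triangle inequality to propagate total variation error through self-consuming loops of diffusion models.

Among results for particular estimators, the closest is that of \citet{amin}. They derive a one-step recursion for the variance of the accumulated sample mean, solve it with Gamma functions and Gautschi's inequality, and find a transition when half of the data are real. Our one-step inequality is a metric counterpart of their recursion. \citet{bertoin} found a transition at one half for the empirical process of a sequence that resamples its own past. For discrete distributions, \citet{bakshi} give exact risk recursions and \citet{kanabar} give minimax bounds. \citet{barzilai} show that a consistent maximum likelihood estimator can collapse as synthetic data accumulate, and our negative examples are in the same spirit.

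Inequalities of the form $a_{t+1}\le(1-c/t)a_t+Ct^{-1-p}$ go back to \citet{chung}; see \citet{jiang} for non-asymptotic versions. Rescaling by a power of $t$ is a standard way to solve them, and it is combined with Bernoulli's inequality in, for example, \citet[Lemma~9]{tatarenko}.

Our contribution is to observe that the corpus error satisfies such an inequality in any convex metric, with coefficients for which the rescaling works from the first round and leaves no remainder. None of the results cited in this section is used in the proofs.

\section{Convergence under Data Contamination}\label{sec:crt}

We first fix the model and the assumptions. A learner maps a finite dataset, possibly with independent internal randomness, to a distribution called a generator. Throughout, $d$ is a metric on a convex set of distributions containing the target $\PP_0$ and all generators. Distances are assumed measurable whenever probabilities or expectations are taken.

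\begin{definition}[CRT]\label{def:crt}
Fix integers $m_1,m_2\ge1$ and put $\alpha=m_1/(m_1+m_2)$. In round $0$ the corpus consists of $m_1$ independent draws from $\PP_0$. In each round $t\ge1$ it gains $m_1$ fresh draws from $\PP_0$ and $m_2$ fresh draws from $\widehat\PP_{t-1}$. For every $t\ge0$, the generator $\widehat\PP_t$ is the learner's output on the whole corpus of round $t$.
\end{definition}

\begin{definition}[Corpus distribution and fitting error]
The corpus of round $t$ has size $n_t=(t+1)m_1+tm_2=(m_1+m_2)(t+\alpha)$. Its distribution is the mixture of its sources,
\begin{equation}\label{eq:Q}
\QQ_t=\frac1{n_t}\Bigl[(t+1)m_1\PP_0+m_2\sum_{j=0}^{t-1}\widehat\PP_j\Bigr].
\end{equation}
The fitting error is $\eps_t=d(\widehat\PP_t,\QQ_t)$.
\end{definition}

\begin{assumption}[Polynomial rate]\label{ass:rate}
For constants $p>0$ and $M<\infty$, we have $\eps_t\le Mn_t^{-p}$ for all $t\ge0$.
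\end{assumption}

\begin{assumption}[Convex metric]\label{ass:convex}
For all distributions $P,Q,Q'$ and all $\lambda\in(0,1)$,
\[
d\bigl(P,\lambda Q+(1-\lambda)Q'\bigr)\le\lambda\, d(P,Q)+(1-\lambda)\,d(P,Q').
\]
\end{assumption}

These are exactly the two inputs of the original proof. \citet{wnl} state their first assumption as a uniform rate over a convex class $\mathcal Q$. They use it only once, taking $\QQ_t$ as the distribution to be learned, which gives Assumption~\ref{ass:rate}. (Their proof counts rounds from $1$ rather than $0$.) Proposition~\ref{prop:iid} treats the narrower reading in which the rate is granted only for i.i.d.\ samples.

For $s>0$ and $t\ge2$, write
\[
r_t(s)=
\begin{cases}
t^{-\alpha}, & s>\alpha,\\
t^{-\alpha}\log t, & s=\alpha,\\
t^{-s}, & s<\alpha.
\end{cases}
\]

\begin{theorem}[Rate under CRT]\label{thm:main}
Let Assumption~\ref{ass:convex} hold. There is a constant $C$, depending only on $p$ and $\alpha$, with the following properties.
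\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:rate},
\[
d(\widehat\PP_t,\PP_0)\le CM\,r_t(p)\qquad\text{for all }t\ge2.
\]
\item[(ii)] If Assumption~\ref{ass:rate} holds with probability at least $1-\delta$, then so does the conclusion of (i).
\item[(iii)] If $\EE\,\eps_t\le Mn_t^{-p}$ for all $t\ge0$, then $\EE\, d(\widehat\PP_t,\PP_0)\le CM\,r_t(p)$ for all $t\ge2$. In particular, $d(\widehat\PP_t,\PP_0)=O_p(r_t(p))$.
\end{enumerate}
\end{theorem}

Part (i) is the three-regime bound of \citet{wnl}. Parts (ii) and (iii) are precise forms of their in-probability clause. For instance, (iii) covers every guarantee $\Pr(\eps_t>Kn_t^{-p})\le\psi(K)$ with $\psi$ integrable on $(0,\infty)$.

\medskip
\noindent\textbf{Comparison to the original proof.}
The original argument derives a recursion for the partial sums of the generators' errors and unrolls it into a sum of products. It rewrites each product with Gamma functions, estimates these by Gautschi's inequality and Stirling-type bounds, and arrives at the sum $\sum_j j^{\alpha-p-1}$. Appendix~\ref{app:crt} reaches the same sum without any of these steps. The only estimate that replaces them is that the concave function $x^\alpha$ lies below its tangent.

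\section{Convergence under Biased Data Contamination}\label{sec:bcrt}

The same argument proves the rate for biased real data in Theorem~4.3 of \citet{wnl}.

\begin{definition}[Biased CRT (BCRT)]
Proceed as in Definition~\ref{def:crt}, but draw the real data of round $t\ge0$ from a distribution $\PP_t^{\mathrm{bias}}$ in the domain of $d$. In \eqref{eq:Q}, replace $(t+1)\PP_0$ by $\sum_{j=0}^t\PP_j^{\mathrm{bias}}$, and define $\eps_t$ using this $\QQ_t$.
\end{definition}

\begin{assumption}[Decaying bias]\label{ass:bias}
For constants $q>0$ and $B<\infty$, the bias $b_t=d(\PP_t^{\mathrm{bias}},\PP_0)$ satisfies $b_t\le B(t+1)^{-q}$ for all $t\ge0$.
\end{assumption}

\begin{theorem}[Rate under BCRT]\label{thm:bias}
Under Assumptions~\ref{ass:rate}--\ref{ass:bias}, there is a constant $C'$, depending only on $p$, $q$ and $\alpha$, such that
\[
d(\widehat\PP_t,\PP_0)\le C'(M+B)\,r_t(\min\{p,q\})\qquad\text{for all }t\ge2.
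\]
If Assumptions~\ref{ass:rate} and~\ref{ass:bias} hold jointly with probability at least $1-\delta$, or both hold in mean, then the conclusion holds in the same sense.
\end{theorem}

Bias in a real batch thus enters the bound in the same way as fitting error in a synthetic batch.

\section{Examples}\label{sec:ex}

We first verify the hypothesis for the empirical distribution in the Wasserstein distance $W_1$. This covers the Gaussian mixture target in the simulations of \citet{wnl}.

\begin{proposition}[Empirical distribution]\label{prop:ecdf}
Let $\PP_0$ be a law on $\mathbb R$ whose distribution function $F$ satisfies $J=\int\sqrt{F(1-F)}\,dx<\infty$. Let $d=W_1$, and let the learner return the empirical distribution of its data. Then $\EE\,\eps_t\le Jn_t^{-1/2}$ under CRT, so Theorem~\ref{thm:main}(iii) applies with $p=1/2$.
\end{proposition}

Next, suppose the rate is granted only for i.i.d.\ samples. If it holds almost surely on a convex class containing every $\QQ_t$, then Theorem~\ref{thm:main} still applies, although for a degenerate reason. If it holds only in mean or in probability, convergence can fail altogether. In the examples on $\{0,1\}$ we use total variation, $d(\Ber(\theta),\Ber(\theta'))=|\theta-\theta'|$.

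\begin{proposition}[Guarantees for i.i.d.\ data only]\label{prop:iid}\leavevmode
\begin{enumerate}
\item[(a)] Let $\mathcal Q$ be convex and contain every $\QQ_t$. Suppose that for all $n$ and all $P\in\mathcal Q$, the learner's output on $n$ i.i.d.\ draws from $P$ is almost surely within $Mn^{-p}$ of $P$. Then $\mathcal Q=\{\PP_0\}$, and Assumption~\ref{ass:rate} holds with $\eps_t=0$.
\item[(b)] There is a deterministic learner on $\{0,1\}$ whose expected error on $n$ i.i.d.\ draws from any distribution is at most $3n^{-1/2}$, but for which CRT with $\PP_0=\Ber(0)$ and $m_1=m_2=1$ gives $d(\widehat\PP_t,\PP_0)=1$ for all $t$.
\end{enumerate}
\end{proposition}

Finally, even a guarantee on the corpus itself is not enough if it says only that $\eps_t=O_p(n_t^{-p})$. Rare bad rounds leave their samples in the corpus permanently.

\begin{proposition}[Separate $O_p$ bounds do not suffice]\label{prop:tails}
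Let $\xi\ge0$ be a finite random variable. Given $n$ bits of which $k$ are ones, let the learner return $\Ber(\min\{1,k/n+\xi/\sqrt n\})$, using a fresh copy of $\xi$ each time. Run CRT with $\PP_0=\Ber(0)$. Then
\begin{equation}\label{eq:tight}
\Pr\bigl(\eps_t>Kn_t^{-1/2}\bigr)\le K^{-2}+\Pr(\xi>K/2)\qquad(t\ge0,\ K>0),
\end{equation}
and the same bound holds for the error on i.i.d.\ samples from any distribution on $\{0,1\}$. Moreover:
\begin{enumerate}
\item[(a)] If $\alpha>1/2$, then $d(\widehat\PP_t,\PP_0)=O_p(t^{-1/2})$ if and only if $\EE\,\xi<\infty$.
\item[(b)] If $\Pr(\xi>x)=1/\log(e+x)$ for $x\ge0$, then for every $\alpha$ there is $c>0$ such that $\Pr\bigl(d(\widehat\PP_t,\PP_0)\ge c/\log t\bigr)\to1$.
\end{enumerate}
\end{proposition}

By (a), for this family of learners with $\alpha>1/2$, the first-moment condition in Theorem~\ref{thm:main}(iii) is necessary as well as sufficient. By (b), without some condition on the tails there need not be any polynomial rate.

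\section{Discussion and Future Work}

The exponent $\alpha$ is a rate of dilution. Round $t$ multiplies the error already in the corpus by at most $t/(t+\alpha)$, so each past error fades at least as fast as $t^{-\alpha}$. New fitting errors have size $t^{-p}$, and the slower of the two rates determines the bound.

Two questions remain. First, Proposition~\ref{prop:iid} shows that i.i.d.\ risk bounds do not automatically apply to the corpus. It would be useful to know which deep generative models satisfy the hypothesis of Theorem~\ref{thm:main}(iii). Second, the proof uses the triangle inequality with constant one, so a discrepancy such as the Kullback--Leibler divergence would need a different one-step estimate.

\begin{thebibliography}{99}

\bibitem[Amin et~al.(2026)]{amin}
K.~Amin, A.~Bie, W.~Kong, U.~Syed and S.~Vassilvitskii.
Learning from synthetic data: Limitations of ERM.
\emph{Algorithmic Learning Theory}, 2026. arXiv:2601.15468.

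\bibitem[Bakshi and Chakraborty(2026)]{bakshi}
S.~Bakshi and S.~Chakraborty.
From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources.
arXiv:2602.10531, 2026.

\bibitem[Barzilai and Shamir(2025)]{barzilai}
D.~Barzilai and O.~Shamir.
When models don't collapse: On the consistency of iterative MLE.
arXiv:2505.19046, 2025.

\bibitem[Bertoin(2020)]{bertoin}
J.~Bertoin.
How linear reinforcement affects Donsker's theorem for empirical processes.
arXiv:2005.11986, 2020.

\bibitem[Chung(1954)]{chung}
K.~L. Chung.
On a stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 25:463--483, 1954.

\bibitem[Fu et~al.(2024)]{fu}
S.~Fu, S.~Zhang, Y.~Wang, X.~Tian and D.~Tao.
Towards theoretical understandings of self-consuming generative models.
\emph{International Conference on Machine Learning}, 2024. arXiv:2402.11778.

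\bibitem[Jiang et~al.(2024)]{jiang}
L.~Jiang, X.~Li, A.~Milzarek and J.~Qiu.
A generalized version of Chung's lemma and its applications.
arXiv:2406.05637, 2024.

\bibitem[Kanabar and Gastpar(2026)]{kanabar}
M.~Kanabar and M.~Gastpar.
Model non-collapse: Minimax bounds for recursive discrete distribution estimation.
\emph{IEEE Transactions on Information Theory}, 72:1817--1830, 2026.

\bibitem[Shumailov et~al.(2024)]{shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson and Y.~Gal.
AI models collapse when trained on recursively generated data.
\emph{Nature}, 631:755--759, 2024.

\bibitem[Tatarenko et~al.(2026)]{tatarenko}
T.~Tatarenko, P.~Latafat and A.~Bemporad.
A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints.
arXiv:2611.10172, 2026.

\bibitem[Wang et~al.(2026)]{wnl}
K.~Wang, H.~Niu and D.~Li.
Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training.
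arXiv:2602.16065, 2026.

\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

Appendix~\ref{app:crt} contains the complete proof of the main theorem. Appendix~\ref{app:bcrt} adds bias, and Appendix~\ref{app:ex} verifies the examples.

\section{CRT: Proof of Theorem~\ref{thm:main}}\label{app:crt}

\begin{proof}
Put $e_t=d(\QQ_t,\PP_0)$. Then $e_0=0$, and $d(\widehat\PP_t,\PP_0)\le e_t+\eps_t$ by the triangle inequality. For $t\ge1$, definition \eqref{eq:Q} gives
\begin{equation}\label{eq:mix}
(t+\alpha)\,\QQ_t=(t-1+\alpha)\,\QQ_{t-1}+(1-\alpha)\,\widehat\PP_{t-1}+\alpha\,\PP_0 .
\end{equation}
Take distances to $\PP_0$. Assumption~\ref{ass:convex}, applied twice for the three components, yields
\begin{equation}\label{eq:step}
(t+\alpha)\,e_t\le(t-1+\alpha)\,e_{t-1}+(1-\alpha)(e_{t-1}+\eps_{t-1})\le t\,e_{t-1}+\eps_{t-1}.
\end{equation}
By concavity, $(t+1)^\alpha\le t^\alpha+\alpha t^{\alpha-1}=t^{\alpha-1}(t+\alpha)$. Multiplying \eqref{eq:step} by $t^{\alpha-1}$ therefore gives
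\[
(t+1)^\alpha e_t-t^\alpha e_{t-1}\le t^{\alpha-1}\eps_{t-1}.
\]
The left side telescopes, so on every sample path
\begin{equation}\label{eq:path}
d(\widehat\PP_t,\PP_0)\le\eps_t+e_t\le\eps_t+t^{-\alpha}\sum_{j=1}^t j^{\alpha-1}\eps_{j-1}.
\end{equation}
Since $n_{j-1}\ge j$, Assumption~\ref{ass:rate} bounds the right side by
\begin{equation}\label{eq:series}
M\Bigl(t^{-p}+t^{-\alpha}\sum_{j=1}^t j^{\alpha-p-1}\Bigr).
\end{equation}
By comparison with an integral, the sum is at most $1+1/(p-\alpha)$ if $p>\alpha$, at most $1+\log t$ if $p=\alpha$, and at most $t^{\alpha-p}/(\alpha-p)$ if $p<\alpha$. Hence \eqref{eq:series} is at most $CMr_t(p)$ for $t\ge2$. This holds on every path satisfying Assumption~\ref{ass:rate}, which proves (i) and (ii).

For (iii), take expectations in \eqref{eq:path} to obtain the bound \eqref{eq:series} again, and apply Markov's inequality.
\end{proof}

\section{BCRT: Proof of Theorem~\ref{thm:bias}}\label{app:bcrt}

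\begin{proof}
Now $e_0=b_0$, and the last term of \eqref{eq:mix} is $\alpha\PP_t^{\mathrm{bias}}$. This adds $\alpha b_t\le b_t$ to the right side of \eqref{eq:step}. The same telescoping gives
\[
d(\widehat\PP_t,\PP_0)\le\eps_t+t^{-\alpha}b_0+t^{-\alpha}\sum_{j=1}^t j^{\alpha-1}(\eps_{j-1}+b_j).
\]
Put $s=\min\{p,q\}$, so that $\eps_{j-1}+b_j\le(M+B)j^{-s}$. The right side is then at most $Bt^{-\alpha}$ plus the expression \eqref{eq:series} with $(M,p)$ replaced by $(M+B,s)$. Since $t^{-\alpha}\le2r_t(s)$ for $t\ge2$, the bound follows. For the last sentence of the theorem, restrict the displayed inequality to the given event or take its expectation.
\end{proof}

\section{Examples: Proofs}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ecdf}]
On the line, $W_1$ is the $L^1$ distance between distribution functions, so Assumption~\ref{ass:convex} holds. List the observations as $Z_1,Z_2,\dots$ in the order drawn, and let $G_i$ be the distribution function of the source of $Z_i$. At a point $x$, the distribution functions of $\widehat\PP_t$ and $\QQ_t$ differ by
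\[
D_t(x)=\frac1{n_t}\sum_{i=1}^{n_t}\bigl(\mathbf 1\{Z_i\le x\}-G_i(x)\bigr).
\]
Since $G_i(x)=\Pr(Z_i\le x\mid Z_1,\dots,Z_{i-1})$, the summands are martingale differences.

A synthetic observation is a uniformly chosen point of the previous corpus, so by induction every $Z_i$ has marginal law $\PP_0$. Each summand therefore has second moment at most $\operatorname{Var}\mathbf 1\{Z_i\le x\}=F(x)(1-F(x))$. Orthogonality and the Cauchy--Schwarz inequality give $\EE|D_t(x)|\le\sqrt{F(x)(1-F(x))/n_t}$. Integrating over $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
(a) We have $\PP_0=\QQ_0\in\mathcal Q$. Let $P\in\mathcal Q$ and $R=(P+\PP_0)/2\in\mathcal Q$. The law $P^{\otimes n}$ is absolutely continuous with respect to $R^{\otimes n}$. Hence the output on $n$ draws from $P$ is almost surely within $Mn^{-p}$ of both $P$ and $R$. Thus $d(P,R)\le2Mn^{-p}$ for all $n$, so $P=R$ and $P=\PP_0$. It follows that $\QQ_t=\PP_0$ for all $t$. By \eqref{eq:mix}, also $\widehat\PP_t=\PP_0$ for all $t$.

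(b) Given $n$ bits of which $k$ are ones, return $\Ber(1)$ if $n=2k+1$, and return $\Ber(k/n)$ otherwise. On i.i.d.\ $\Ber(\theta)$ data, $\EE|k/n-\theta|\le1/(2\sqrt n)$. The exceptional case requires $n=2s+1$ for an integer $s\ge0$, and then has probability
\[
\binom{2s+1}{s}\theta^s(1-\theta)^{s+1}
\le2\binom{2s}{s}4^{-s}
=2\prod_{i=1}^s\frac{2i-1}{2i}
\le2\prod_{i=1}^s\sqrt{\frac{2i-1}{2i+1}}
=\frac2{\sqrt n}.
\]
So the expected error is at most $3/\sqrt n$. Under CRT, induction shows that the corpus of round $t$ consists of $t+1$ real zeros and $t$ synthetic ones. Hence $\widehat\PP_t=\Ber(1)$ for all $t\ge0$.
\end{proof}

The learner in (b) also satisfies the almost sure bound of (a) on the class $\{\Ber(0)\}$, with $M=1$ and any $p$. So the condition $\QQ_t\in\mathcal Q$ in (a) cannot be dropped.

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Write $\widehat\PP_t=\Ber(\theta_t)$ and $\QQ_t=\Ber(\mu_t)$. Let $k_t$ be the number of ones in the corpus, and let $\xi_t$ be the copy of $\xi$ used in round $t$. Truncation at $1$ does not increase the distance to $\mu_t$, so
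\[
\sqrt{n_t}\,\eps_t\le\frac{|k_t-n_t\mu_t|}{\sqrt{n_t}}+\xi_t .
\]
Here $k_t-n_t\mu_t$ is a sum of $n_t$ martingale differences, each of variance at most $1/4$. Chebyshev's inequality gives \eqref{eq:tight}, and the argument for i.i.d.\ samples is identical. We also obtain $\EE\,\eps_t\le(\tfrac12+\EE\,\xi)n_t^{-1/2}$.

For the lower bounds, note that $d(\widehat\PP_t,\PP_0)=\theta_t\ge\mu_t-\eps_t$, where $\eps_t=O_p(t^{-1/2})$ by \eqref{eq:tight}. Since $n_j\le n_t$ for $j<t$,
\begin{equation}\label{eq:lower}
\mu_t=\frac{1-\alpha}{t+\alpha}\sum_{j=0}^{t-1}\theta_j
\ge\frac{1-\alpha}{t+\alpha}\sum_{j=0}^{t-1}\min\Bigl\{1,\frac{\xi_j}{\sqrt{n_t}}\Bigr\}.
\end{equation}

(a) If $\EE\,\xi<\infty$, apply Theorem~\ref{thm:main}(iii) with $p=1/2$. Suppose $\EE\,\xi=\infty$. For each integer $L\ge1$, \eqref{eq:lower} and the strong law of large numbers give
\[
\liminf_{t\to\infty}\sqrt{n_t}\,\mu_t\ge(1-\alpha)\,\EE\min\{L,\xi\}\qquad\text{almost surely}.
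\]
Letting $L\to\infty$ shows that $\sqrt t\,\mu_t\to\infty$ almost surely. Hence $\sqrt t\,\theta_t\to\infty$ in probability.

(b) The number of $j<t$ with $\xi_j>\sqrt{n_t}$ is binomial with mean $t/\log(e+\sqrt{n_t})\asymp t/\log t$. By Chebyshev's inequality it exceeds half its mean with probability tending to one. On that event, \eqref{eq:lower} gives $\mu_t\ge2c/\log t$ for a constant $c>0$. Since $\eps_t\le c/\log t$ with probability tending to one, the claim follows.
\end{proof}

\end{document}
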